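# Henig Proper Efficiency Beyond the Intrinsic Core: A Finite-Codimension Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** Günther, Khazayel and Tammer enlarged the set of Henig properly efficient solutions by replacing the core of a dilating cone with its intrinsic core. We examine the next step, to the quasi-relative interior. We work in real linear spaces with the convex core topology, for ordering cones admitting a strictly positive functional, and in separable Banach spaces, with closed ordering and dilating cones. If the ordering cone is relatively solid and has finite codimension, no new solution appears. For every other ordering cone, we construct dilating cones that induce exactly the original order on a prescribed set. This set can be any finite-dimensional set in the first setting and any σ-compact set in the second, so all its efficient points become "proper". In the second setting the same happens for the face relative interior, and separability cannot be omitted. For convex problems (with closed image or upper image in the Banach case), the concept based on the quasi-interior is classical Henig proper efficiency if the upper image is relatively solid of finite codimension, and Pareto efficiency otherwise.

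**Keywords** Vector optimization · Henig proper efficiency · Dilating cone · Intrinsic core · Quasi-relative interior · Face relative interior · Scalarization

**Mathematics Subject Classification** 90C29 · 90C48 · 46A55 · 52A05

## 1 Introduction

Many ordering cones in infinite-dimensional optimization have no interior points, and several substitutes for the interior are in use. Among them are the intrinsic core (icor), the quasi-interior (qi) and the quasi-relative interior (qri); see Borwein and Goebel [2], Borwein and Lewis [3], and Zălinescu [16]. The face relative interior (fri) of Díaz Millán and Roshchina [6] lies between icor and qri. Weak solution concepts based on generalized interiors are studied, for instance, by Bao and Mordukhovich [1] and by Grad and Pop [9].

Let $\Omega$ be a nonempty set, $E$ a real linear space, $f:\Omega\to E$ a map, and $K\subseteq E$ a convex cone different from its lineality space $\ell(K):=K\cap(-K)$. Consider the problem

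$$f(x)\to\min\ \text{ w.r.t. } K,\qquad x\in\Omega. \tag{P}$$

Following Henig [12], a solution is properly efficient if it remains efficient for a nontrivial convex cone $C$ with $K\setminus\ell(K)\subseteq\operatorname{cor}C$. Günther, Khazayel and Tammer [11], extending a concept of Zhou, Yang and Peng [17], require only

$$K\setminus\ell(K)\subseteq\operatorname{icor}C,\qquad C\ne\ell(C). \tag{1}$$

They show that the resulting solution set can lie strictly between the classical Henig set and the Pareto set. They also characterize it by linear scalarization for convex problems satisfying a qualification condition.

For generating cones such as $\ell^p_+$ and $L^p_+$, however, (1) gives nothing new, since $C$ then spans $E$. The introduction of [11] lists weaker interiority notions, and it is natural to try these in (1). We show how little room there is for such an improvement.

Call a convex cone *cofinite* if it is relatively solid and its span has finite codimension. In the two settings described in the abstract, we prove the following.

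- If $K$ is cofinite, replacing icor by fri or qri does not change the dilating cones (Theorem 4.1).
- If $K$ is not cofinite, a single qri-dilating cone induces the same preorder as $K$ on $f[\Omega]$, provided $f[\Omega]$ is finite-dimensional or, in the Banach setting, σ-compact. Properness then excludes no efficient solution (Theorem 4.1).
- For convex problems, under a closedness assumption in the Banach setting, the qi-properly efficient solutions are either exactly the classical Henig solutions or all efficient solutions (Theorem 5.1). We also describe the qri-properly efficient solutions of these problems (Theorem 5.2).

The main work is the construction of dilating cones in Theorem 3.2. It yields, for example, a closed, pointed, convex cone in $L^2(0,1)$ that has *every* nonzero nonnegative function as a quasi-interior point, although all its elements lying in some $L^p$ with $p>2$ are nonnegative.

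Finite codimension is a known threshold in separation theory. Borwein, Lucet and Mordukhovich [4] relate it to compactly epi-Lipschitzian convex sets. Ernst and Théra [7] use it to describe the unbounded closed convex sets in Hilbert space that can be separated from every disjoint closed convex set. Our arguments in the cofinite case belong to this tradition. In the other case an inseparable set is not enough: the whole of a prescribed $K\setminus\ell(K)$ must become quasi-interior, while nothing is added to $K$ on a prescribed, possibly nonconvex, set. Recent work on Henig efficiency [5, 8, 10] concerns density and scalarization with solid dilating cones. We are not aware of earlier results of the kind listed above.

Section 2 collects the tools, and Sect. 3 constructs the dilating cones. Section 4 treats problems without convexity, and Sect. 5 treats convex problems and scalarization. Section 6 concludes.

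## 2 Preliminaries

Throughout, $E$ is a real Hausdorff locally convex space with topological dual $E^*$. An arbitrary real linear space is covered by giving it the convex core topology $\tau_c$, its finest locally convex topology. Then all linear functionals are continuous, and every subspace is closed and inherits its own convex core topology.

Cones contain $0$. We write $\mathbb P:=(0,\infty)$, $\operatorname{cone}W:=\mathbb R_+W$ and $C^+:=\{x^*\in E^*\mid x^*\ge0\text{ on }C\}$. In a normed space, $B$ is the closed unit ball.

### 2.1 Generalized Interiority Notions

The intrinsic core of a convex set is its algebraic interior relative to its affine hull. The set is *relatively solid* if its intrinsic core is nonempty. For a convex cone $C$ and $c\in C$, the smallest face of $C$ containing $c$ is $F_C(c):=C\cap(\mathbb R_+c-C)$, and the five interiority notions read

$$
\begin{aligned}
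c\in\operatorname{cor}C&\iff C-\mathbb R_+c=E,\\
c\in\operatorname{icor}C&\iff C-\mathbb R_+c\text{ is a linear subspace},\\
c\in\operatorname{qi}C&\iff \operatorname{cl}(C-\mathbb R_+c)=E,\\
c\in\operatorname{qri}C&\iff \operatorname{cl}(C-\mathbb R_+c)\text{ is a linear subspace},\\
c\in\operatorname{fri}C&\iff C\subseteq\operatorname{cl}F_C(c).
\end{aligned}
$$

We have $\operatorname{icor}C\subseteq\operatorname{fri}C\subseteq\operatorname{qri}C$. Moreover, $\operatorname{qi}C=\operatorname{qri}C$ if $C-C$ is dense, and $\operatorname{qi}C=\emptyset$ otherwise. Let $J$ denote any of the five notions. The following facts are immediate.

**(F1)** If $x^*\in C^+$ vanishes at a point of $\operatorname{qri}C$, then it vanishes on $C$. If it vanishes at a point of $\operatorname{qi}C$, then $x^*=0$.

**(F2)** If $0\notin JC$, then $JC\subseteq C\setminus\ell(C)$, because $C-\mathbb R_+c=C$ for $c\in\ell(C)$.

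**(F3)** $C+(C\setminus\ell(C))\subseteq C\setminus\ell(C)$.

We use the algebraic support theorem in the following form.

**Proposition 2.1** ([13, p. 21]; see also [11, Prop. 2.2]) *Let $G$ be a relatively solid convex cone and $g\in G\setminus\operatorname{icor}G$. Then some linear functional on $E$, not necessarily continuous, is nonnegative on $G$, vanishes at $g$, and does not vanish on all of $G$.*

### 2.2 Cofinite Cones

**Definition 2.1** A convex cone $T\subseteq E$ is *cofinite* if $T+F=E$ for some finite-dimensional subspace $F$.

The next lemma shows that this agrees with the terminology of the introduction.

**Lemma 2.1** *Let $U\subseteq E$ be convex and $y\in U$. Then $\operatorname{cone}(U-y)$ is cofinite if and only if $U$ is relatively solid and $\operatorname{aff}U$ has finite codimension.*

*Proof* Assume $y=0$, and put $T:=\operatorname{cone}U$ and $L:=\operatorname{span}U$. If $u\in\operatorname{icor}U$, then $T+\mathbb Ru=L$. This proves sufficiency.

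Conversely, let $T+F=E$ with $\dim F<\infty$. Then $L$ has finite codimension and $L=T+(F\cap L)$. Choose $u_1,\dots,u_m\in U$ whose span contains $F\cap L$, and let $u$ be their average. Each $-u_i$ belongs to $T-\mathbb R_+u$, so $L=T-\mathbb R_+u$. Thus any $v\in L$ has the form $\lambda u'-\mu u$ with $u'\in U$ and $\lambda,\mu\ge0$. Since $0\in U$,

$$\tfrac12u+\varepsilon v=(\tfrac12-\varepsilon\mu)u+\varepsilon\lambda u'\in U$$

for small $\varepsilon>0$. Hence $u/2\in\operatorname{icor}U$. □

The following lemma is a variant of the characterizations in [4]. Its proof uses the iteration from the open mapping theorem.

**Lemma 2.2** *Let $E$ be a Banach space, $K$ a closed convex cone, and $W$ a closed convex set containing $0$. Put $T:=K-\operatorname{cone}W$.*

1° *If $W$ is bounded and $T$ is not cofinite, then, for every finite $\Phi\subseteq E$, the set $\{x^*\in K^+\mid x^*\le1\text{ on }W\cup\Phi\}$ is unbounded.*

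2° *If $T$ is cofinite, then every linear functional that is nonnegative on $T$ is continuous.*

3° *If $W$ is compact and $T$ is cofinite, then $K$ is cofinite.*

*Proof* For a closed bounded convex set $V\ni0$ and $\delta>0$, we have

$$\delta B\subseteq K-V+\tfrac\delta2B\quad\Longrightarrow\quad\delta B\subseteq K-2V. \tag{2}$$

Indeed, iteration writes each $y\in\delta B$ as $\sum_{j\ge0}2^{-j}(k_j-v_j)$ with $k_j\in K$ and $v_j\in V$. The series $\sum2^{-j}v_j$ converges to a point of $2V$. Hence $\sum2^{-j}k_j$ converges too, and its sum lies in $K$.

1° Suppose that the set is bounded by $1/\delta$. Put $V:=W+\operatorname{conv}(\Phi\cup\{0\})$. Every $x^*\in E^*$ with $x^*\le1$ on $V-K$ belongs to the set. The bipolar theorem and the symmetry of $B$ give $\delta B\subseteq\operatorname{cl}(K-V)$. By (2), $T+\operatorname{span}\Phi=E$, a contradiction.

2° Since $\operatorname{cone}W=\operatorname{cone}(W\cap B)$, we may assume that $W$ is bounded. Let $T+F=E$ with $\dim F<\infty$, let $Z$ be a symmetric polytope spanning $F$, and put $V:=W+Z$. The convex set $K-V$ is absorbing, so its closure is a neighborhood of $0$ by Baire's theorem. By (2), for some $\delta>0$,

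$$\delta B\subseteq K-2W-2Z. \tag{3}$$

A linear functional that is nonnegative on $T$ is therefore bounded below on $B$, and so is continuous.

3° The set $2W+2Z$ in (3) is now compact, so it is contained in $\Phi+\frac\delta2B$ for a finite set $\Phi$. Applying (2) to $V:=\operatorname{conv}(\Phi\cup\{0\})$ gives $K+\operatorname{span}\Phi=E$. □

### 2.3 Solution Concepts

From now on, $K$ is a convex cone with $K\neq\ell(K)$, and

$$K^\&:=\{x^*\in E^*\mid x^*>0\text{ on }K\setminus\ell(K)\}\subseteq K^+$$

is the set of strictly positive functionals. For a convex cone $C$, let

$$\operatorname{Eff}(C):=\{\bar x\in\Omega\mid (f(\bar x)-f[\Omega])\cap C\subseteq\ell(C)\}.$$

**Definition 2.2** A convex cone $C$ is *$J$-dilating* if $K\setminus\ell(K)\subseteq JC$ and $0\notin JC$.

For such a cone, (F2) gives $\operatorname{Eff}(C)\subseteq\operatorname{Eff}(K)$. By (F3), $C$ contains $k+K$ for each $k\in K\setminus\ell(K)$, so $K-K\subseteq C-C$.

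The unions of the sets $\operatorname{Eff}(C)$ over all cor-dilating cones and over all icor-dilating cones are, respectively, the sets $\operatorname{PEff}_c$ and $\operatorname{PEff}$ of [11, Defs. 4.1 and 4.2]. We consider two settings.

**(A)** $E$ is a real linear space with the topology $\tau_c$, and $K^\&\ne\emptyset$. All convex cones are *admissible*.

**(B)** $E$ is a separable Banach space and $K$ is closed. The closed convex cones are *admissible*.

**Definition 2.3** In either setting, $\operatorname{PEff}_J$ is the union of the sets $\operatorname{Eff}(C)$ over all admissible $J$-dilating cones $C$.

Thus $\operatorname{PEff}_{\rm icor}\subseteq\operatorname{PEff}$, with equality in (A). Put

$$\operatorname{Pos}:=\bigcup_{x^*\in K^\&}\operatorname{argmin}_{x\in\Omega}(x^*\circ f)(x).$$

For $x^*\in K^\&$, the half-space $\{x^*\ge0\}$ is admissible and $J$-dilating for every $J$. Hence $\operatorname{Pos}\subseteq\operatorname{PEff}_J\cap\operatorname{PEff}_c$. We also have

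$$\operatorname{PEff}_{\rm icor}\subseteq\operatorname{PEff}_{\rm fri}\subseteq\operatorname{PEff}_{\rm qri}\subseteq\operatorname{Eff}(K),\qquad \operatorname{PEff}_{\rm qi}\subseteq\operatorname{PEff}_{\rm qri}. \tag{4}$$

In (B), the first two inclusions hold because, for closed $C$ and $J\in\{\mathrm{icor},\mathrm{fri},\mathrm{qri}\}$, the condition $0\notin JC$ means $C\ne\ell(C)$. In (A), we have $\operatorname{fri}C=\operatorname{icor}C$, since $\operatorname{span}F_C(c)$ is closed and lies in $C-\mathbb R_+c$. Also in (A), Proposition 2.1 and (F1) give $\operatorname{qri}C=\operatorname{icor}C$ for relatively solid $C$.

*Remark 2.1* The assumption $K^\&\ne\emptyset$ in (A) excludes only an empty case. If $C$ is qri-dilating, then $\operatorname{cl}C$ is not a subspace, so some $x^*\in C^+$ does not vanish on $C$. By (F1), $x^*\in K^\&$.

## 3 Dilating Cones That Preserve the Order on Prescribed Sets

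### 3.1 An Algebraic Construction

**Theorem 3.1** *Suppose that $K^\&\ne\emptyset$. Let $W\ni0$ be a convex set such that $K-\operatorname{cone}W$ is not cofinite. Then there is a qi-dilating cone $C\supseteq K$ with*

$$\ell(C)=\ell(K)\qquad\text{and}\qquad C\cap W=K\cap W.$$

*Proof* Put $T:=K-\operatorname{cone}W$. Let $\kappa$ be the least dimension of a subspace $G$ with $T+G=E$. By assumption, $\kappa$ is an infinite cardinal. Take a basis $(g_\alpha)_{\alpha<\kappa}$ of such a subspace, and set

$$T_\alpha:=T+\operatorname{span}\{g_\beta\mid\beta<\alpha\}\qquad(\alpha<\kappa).$$

These convex cones increase with $\alpha$, and their union is $E$. By the minimality of $\kappa$, none of them equals $E$.

The set $I:=\{\alpha<\kappa\mid g_\alpha\notin\ell(T_\alpha)\}$ is cofinal in $\kappa$. Otherwise, transfinite induction would show that the family $(T_\alpha)$ is eventually constant. Changing signs of basis vectors does not affect the cones $T_\alpha$, so we may assume that $-g_\alpha\notin T_\alpha$ for $\alpha\in I$. Define

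$$P:=\bigcup_{\alpha\in I}(T_\alpha+\mathbb P g_\alpha).$$

Then $0\notin P$, $\mathbb P\cdot P=P$ and $P+T\subseteq P$. Also $P+P\subseteq P$, because $T_\alpha+\mathbb Pg_\alpha\subseteq T_\beta$ for $\alpha<\beta$.

Fix $h\in K^\&$ and let

$$C:=K\cup\{p\in P\mid h(p)>0\}.$$

This is a convex cone, since $K\subseteq T$ and $h\ge0$ on $K$. We have $h\in C^+$ and $C\cap\ker h=\ell(K)$, so $\ell(C)=\ell(K)$. A point $w\in W\cap P$ would give $0=w-w\in P+T\subseteq P$. Hence $C\cap W=K\cap W$.

Finally, let $h(y)>0$, and choose $\alpha\in I$ with $y\in T_\alpha$. Then $y+\varepsilon g_\alpha\in C$ for all small $\varepsilon>0$. Therefore $\operatorname{cl}C=\{h\ge0\}$. It follows that $0\notin\operatorname{qi}C$ and that $\operatorname{cl}(C-\mathbb R_+k)=E$ for every $k\in K\setminus\ell(K)$. □

*Remark 3.1* The set $P$ adapts Klee's ubiquitous convex sets [15] to the given cone $T$. The cone $C$ is not closed, so one might hope to exclude the phenomenon by requiring closed dilating cones, or by using fri. The next theorem shows that neither helps in separable Banach spaces.

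### 3.2 Closed Dilating Cones

**Theorem 3.2** *Assume* (B). *Let $W_1,W_2,\dots$ be closed convex sets containing $0$ such that none of the cones $K-\operatorname{cone}W_j$ is cofinite. Then there is a closed convex cone $C\supseteq K$ with*

$$\ell(C)=\ell(K),\qquad K\setminus\ell(K)\subseteq\operatorname{fri}C\cap\operatorname{qi}C,\qquad C\cap W_j=K\cap W_j\quad(j\ge1).$$

*In particular, $C$ is fri-, qi- and qri-dilating.*

*Proof* Since $C$ and $K$ are cones, we may replace $W_j$ by $W_j\cap B$. So let all $W_j$ be bounded.

*Step 1: a countable list of requirements.* The open sets $\{p<0\}$, with $p\in K^+$ and $\|p\|=1$, cover $E\setminus K$. By the Lindelöf property, a sequence $(p_i)$ of such functionals suffices. Put $h:=\sum_i2^{-i}p_i$. If $k\in K$ and $h(k)=0$, then $p_i(-k)=0$ for all $i$, so $-k\in K$. Thus $h\in K^\&$.

Enumerate all pairs $(h+mp_i,W_j)$, where $i,j,m\ge1$, as $(q_n,V_n)_{n\ge1}$. Then $q_n\in K^\&$, and

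$$\text{for each }y\in\textstyle\bigcup_jW_j\setminus K\text{ there is }n\text{ with }y\in V_n\text{ and }q_n(y)\le-2. \tag{5}$$

*Step 2: the defining functionals.* Let $(d_n)$ be dense in $E$, and put $F_0:=\{0\}$. We construct norm-one functionals $x_n^*\in K^\&$, vectors $u_n$, and finite-dimensional subspaces $F_n\supseteq F_{n-1}\cup\{u_n,d_n\}$ such that:

(a) $x_n^*(y)<0$ whenever $y\in V_n$ and $q_n(y)\le-2$;

(b) $|x_n^*(v)|\le2^{-n-3}\|v\|$ for $v\in F_{n-1}$;

(c) $\|u_n\|\le6$, $x_n^*(u_n)=1$, and $x_i^*(u_n)=0$ for $i<n$;

(d) for each $y\in E$ there is $v\in F_n$ with $\|v\|\le2\|y\|$ and $x_i^*(v)=x_i^*(y)$ for $i\le n$.

Condition (d) is trivial for $n=0$. Suppose that stage $n-1$ is complete. The unit ball of $F_{n-1}$ lies in the convex hull of a finite set. By Lemma 2.2 (1°), there are functionals $g\in K^+$ of arbitrarily large norm with $g\le1$ on $V_n$ and $\|g|_{F_{n-1}}\|\le1$. For such $g$, the functional

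$$x_n^*:=\frac{q_n+g}{\|q_n+g\|}$$

belongs to $K^\&$ and satisfies (a). It satisfies (b) when $\|g\|$ is large enough.

Choose a unit vector $y$ with $x_n^*(y)>3/4$, and take $v\in F_{n-1}$ from (d) at stage $n-1$. Then $\|y-v\|\le3$, and (b) gives $x_n^*(y-v)>1/2$. So $u_n:=(y-v)/x_n^*(y-v)$ satisfies (c).

The quotient $E/\bigcap_{i\le n}\ker x_i^*$ is finite-dimensional. Its unit ball lies in the convex hull of finitely many points of norm less than $2$. Lift these to vectors of norm less than $2$ in $E$. Let $F_n$ be spanned by these vectors, $F_{n-1}$, $u_n$ and $d_n$. Then (d) holds.

*Step 3: truncation.* We claim that every $y\in E$ is the limit of vectors $y_N$ satisfying

$$x_i^*(y_N)=x_i^*(y)\quad(i\le N),\qquad x_i^*(y_N)=0\quad(i>N). \tag{6}$$

Fix $N\ge1$ and let $w$ be a point of $F_N$ nearest to $y$. Apply (d) at stage $N$ to $y-w$, obtaining $v\in F_N$, and put $z_N:=w+v$. Then $x_i^*(z_N)=x_i^*(y)$ for $i\le N$, and

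$$\|z_N-y\|\le3\operatorname{dist}(y,F_N),\qquad\|z_N\|\le4\|y\|.$$

For $n>N$, define

$$z_n:=z_{n-1}-x_n^*(z_{n-1})u_n\in F_n.$$

By (c), this makes the value of $x_n^*$ zero and preserves the values of $x_1^*,\dots,x_{n-1}^*$. By (b) and (c), $\|z_n-z_{n-1}\|\le2^{-n}\|z_{n-1}\|$. Since $\prod_{n\ge2}(1+2^{-n})<2$, we get $\|z_n\|\le2\|z_N\|$. Hence $(z_n)$ converges. Its limit $y_N$ satisfies (6), and

$$\|y_N-y\|\le3\operatorname{dist}(y,F_N)+2^{3-N}\|y\|.$$

The right-hand side tends to $0$ as $N\to\infty$, proving the claim. In particular, the subspace

$$E_0:=\{y\in E\mid x_n^*(y)=0\text{ for all but finitely many }n\}$$

is dense.

*Step 4: the cone.* Define

$$C:=\{y\in E\mid \operatorname{dist}(y,K)\le h(y)\ \text{ and }\ x_n^*(y)\ge0\text{ for all }n\}.$$

Since $\operatorname{dist}(\cdot,K)$ is continuous and sublinear, $C$ is a closed convex cone containing $K$. If $\pm y\in C$, then $h(y)=0$ and hence $\pm y\in K$. Thus $\ell(C)=\ell(K)\neq C$. By (5) and (a), $C\cap W_j=K\cap W_j$ for every $j$.

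Fix $k\in K\setminus\ell(K)$. All inequalities defining $C$ are strict at $k$, and a perturbation in a direction $y\in E_0$ affects only finitely many of them. So $k+\varepsilon y\in C$ for small $\varepsilon>0$. This gives

$$E_0\subseteq C-\mathbb R_+k, \tag{7}$$

and therefore $k\in\operatorname{qi}C$.

Now take $y\in C$ and $t>0$. Then

$$\operatorname{dist}(y+tk,K)\le\operatorname{dist}(y,K)\le h(y)<h(y+tk).$$

Together with (6), this shows that $y_N+tk\in C$ for all large $N$. Applying (7) to $-y_N$ gives $y_N+tk\in\mathbb R_+k-C$. Hence $y_N+tk\in F_C(k)$ for all large $N$. Letting $N\to\infty$ and then $t\downarrow0$, we obtain $y\in\operatorname{cl}F_C(k)$. Thus $k\in\operatorname{fri}C$. □

*Remark 3.2* The construction of $h$ is the classical Krein–Rutman argument. Steps 2 and 3 adapt the method of Johnson and Rosenthal [14] for constructing weak\* basic sequences. Here each functional must also be strictly positive and meet a prescribed separation requirement.

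*Example 3.1* Let $E=L^2(0,1)$ and $K=L^2_+$. Let $W_j$ be the unit ball of $L^{p_j}$, where $p_j=2+1/j$. By Fatou's lemma, $W_j$ is closed in $E$.

The cone $K+L^{p_j}$ is not cofinite. Indeed, for a finite-dimensional $F\subseteq E$ there is a set $S$ of positive measure on which all elements of $F$ are essentially bounded. The negative part of every element of $K+L^{p_j}+F$ then belongs to $L^{p_j}(S)$, which fails for some elements of $E$.

Theorem 3.2 gives a closed, pointed, convex cone $C$ with

$$L^2_+\setminus\{0\}\subseteq\operatorname{fri}C\cap\operatorname{qi}C,\qquad C\cap L^p=L^p_+\quad\text{for all }p>2.$$

This one cone makes every efficient solution fri- and qi-proper in every problem with $f[\Omega]\subseteq\bigcup_{p>2}L^p$.

Separability is needed in Theorem 3.2, even if $K^\&\ne\emptyset$ and the prescribed set is a plane.

*Example 3.2* Let $\mathcal U$ be a free ultrafilter on $\mathbb N=\{1,2,\dots\}$, and put

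$$E:=\{y\in\ell^\infty\mid \lim\nolimits_{\mathcal U}y_n=0\},\qquad K:=E\cap\ell^\infty_+.$$

Then $K$ is closed, pointed and generating, and $y\mapsto\sum2^{-n}y_n$ belongs to $K^\&$. For $a\in K$, the sequence $y_n:=(a_n+1/n)^{1/2}$ belongs to $E$, and $a-\varepsilon y\notin K$ for every $\varepsilon>0$. So $\operatorname{icor}K=\emptyset$, and $K$ is not cofinite.

We first show that no sequence of norm-one functionals $x_m^*\in K^+$ is weak\* null. Suppose that one is, and put $\mu_m(S):=x_m^*(1_S)$ for $S\notin\mathcal U$. Every $y\in B$ is within $\varepsilon$ of $y1_S\le1_S$, where $S=\{n\mid|y_n|>\varepsilon\}\notin\mathcal U$. Hence $\sup_{S\notin\mathcal U}\mu_m(S)=1$.

We choose indices $m_1<m_2<\dots$ and disjoint sets $S_j\notin\mathcal U$ with $\mu_{m_j}(S_j)>1/2$. At stage $j$, take $m_j$ so large that the union of the earlier sets has $\mu_{m_j}$-value below $1/4$. Then remove this union from a set of value above $3/4$. The unions of the $S_j$ over even and over odd $j$ are disjoint, so one of them, say $S$, is not in $\mathcal U$. Now $x_m^*(1_S)>1/2$ for infinitely many $m$, a contradiction.

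Let $C\supseteq K$ be a closed convex cone and $c\in C\setminus\operatorname{int}C$. Separating $C$ from outside points that converge to $c$, we find norm-one functionals $x_m^*\in C^+$ with $x_m^*(c)\to0$. They are not weak\* null, so they have a nonzero weak\* cluster point. It belongs to $C^+$ and vanishes at $c$. By (F1), $\operatorname{qri}C=\operatorname{qi}C=\operatorname{int}C$.

Consequently, every closed qri-dilating cone contains $e_1-\varepsilon e_2$ for some $\varepsilon>0$, where $e_n$ denotes the $n$-th unit vector. It cannot agree with $K$ on $W=\operatorname{span}\{e_1,e_2\}$, although $K+W$ is not cofinite.

## 4 Henig-type Proper Efficiency Without Convexity

**Theorem 4.1** *Assume* (A) *or* (B).

1° *If $K$ is cofinite, the icor-, fri- and qri-dilating cones coincide. Hence, for every problem* (P),

$$\operatorname{PEff}_{\rm qri}=\operatorname{PEff}_{\rm fri}=\operatorname{PEff}_{\rm icor}\subseteq\operatorname{PEff}.$$

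2° *Suppose that $K$ is not cofinite. Let $f[\Omega]$ be contained in a finite-dimensional subspace in setting* (A), *or in a σ-compact set in setting* (B). *Then some admissible qi-dilating cone $C$ satisfies*

$$f(x)-f(\bar x)\in C\iff f(x)-f(\bar x)\in K\qquad(x,\bar x\in\Omega).$$

*Hence $\operatorname{PEff}_{\rm qi}=\operatorname{PEff}_{\rm qri}=\operatorname{Eff}(K)$. In* (B), *$C$ can be chosen fri-dilating as well, and $\operatorname{PEff}_{\rm fri}=\operatorname{Eff}(K)$.*

3° *The inclusion $\operatorname{PEff}_{\rm qri}\subseteq\operatorname{PEff}$ holds for every problem* (P) *if and only if $K$ is cofinite or $K\setminus\ell(K)=\operatorname{icor}K$. Otherwise it fails for a linear objective on a compact convex subset of $\mathbb R^2$.*

*Proof* 1° A convex cone $C\supseteq K\setminus\ell(K)$ contains a translate of $K$. It is therefore cofinite, and relatively solid by Lemma 2.1. Let $c\in C\setminus\operatorname{icor}C$, and take a supporting functional at $c$ from Proposition 2.1. It is bounded below on $K$, hence nonnegative on $K$. It is continuous: this is automatic in (A), and follows from Lemma 2.2 (2°) with $W=\{0\}$ in (B). By (F1), $c\notin\operatorname{qri}C$. Thus $\operatorname{icor}C=\operatorname{fri}C=\operatorname{qri}C$.

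2° In (A), apply Theorem 3.1 to $W:=\operatorname{span}f[\Omega]$. In (B), cover $f[\Omega]-f[\Omega]$ by countably many compact sets $Z_j$. The closed convex hull $W_j$ of $Z_j\cup\{0\}$ is compact. By Lemma 2.2 (3°), Theorem 3.2 applies to these sets. In both cases $C$ and $K$ induce the same preorder on $f[\Omega]$, so $\operatorname{Eff}(C)=\operatorname{Eff}(K)$.

3° The cofinite case is covered by 1°. If $K\setminus\ell(K)=\operatorname{icor}K$, then $K$ is itself icor-dilating, and $\operatorname{PEff}=\operatorname{Eff}(K)$.

Suppose that neither condition holds. Choose $k\in K\setminus\ell(K)$ outside $\operatorname{icor}K$. Since $K-\mathbb R_+k$ is not a subspace, there is $e\in K$ with $k-\varepsilon e\notin K$ for all $\varepsilon>0$. Let

$$\Omega:=\{(s,t)\in\mathbb R^2\mid s^2\le t\le s\},\qquad f(s,t):=-sk+te.$$

Every nonzero $(s,t)\in\Omega$ has $s,t>0$, so $-f(s,t)\notin K$. Thus $(0,0)$ is efficient, and it belongs to $\operatorname{PEff}_{\rm qri}$ by 2°. If $C$ is icor-dilating, then $k\in\operatorname{icor}C$ and $e\in C-C$. For small $s>0$,

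$$f(0,0)-f(s,s^2)=s(k-se)\in\operatorname{icor}C\subseteq C\setminus\ell(C).$$

Hence $(0,0)\notin\operatorname{PEff}$. □

## 5 Convex Problems and Linear Scalarization

In this section, we assume:

**(H)** There is a convex set $A$, closed in setting (B), with $f[\Omega]\subseteq A\subseteq f[\Omega]+K$.

In (A), this is the $K$-convexlikeness used in [11]. In (B), it holds if either $f[\Omega]$ or the upper image $U:=f[\Omega]+K$ is closed and convex. Under (H), $U=A+K$ is convex, and for $\bar x\in\Omega$ we put

$$T(\bar x):=\operatorname{cone}(U-f(\bar x))=K+\operatorname{cone}(f[\Omega]-f(\bar x))=K-\operatorname{cone}(f(\bar x)-A).$$

By Lemma 2.1, whether $T(\bar x)$ is cofinite does not depend on $\bar x$.

**Theorem 5.1** *Assume* (A) *or* (B), *together with* (H).

1° *If $U$ is not relatively solid, or $\operatorname{aff}U$ has infinite codimension, then*

$$\operatorname{PEff}_{\rm qi}=\operatorname{PEff}_{\rm qri}=\operatorname{Eff}(K).$$

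*In* (B), *these sets also equal $\operatorname{PEff}_{\rm fri}$.*

2° *If $U$ is relatively solid and $\operatorname{aff}U$ has finite codimension, then*

$$\operatorname{PEff}_{\rm qi}=\operatorname{PEff}_c=\operatorname{Pos}.$$

*In this case, a point $\bar x\in\operatorname{PEff}_{\rm qri}$ belongs to $\operatorname{Pos}$ whenever $K-K$ is dense or*

$$(f(\bar x)+K)\cap\operatorname{icor}U\neq\emptyset. \tag{8}$$

*Proof* 1° Let $\bar x\in\operatorname{Eff}(K)$ and $W:=f(\bar x)-A$. By Lemma 2.1, $K-\operatorname{cone}W$ is not cofinite. Take $C$ from Theorem 3.1 in (A), and from Theorem 3.2, with all $W_j=W$, in (B). Then

$$(f(\bar x)-f[\Omega])\cap C=(f(\bar x)-f[\Omega])\cap K\subseteq\ell(K)=\ell(C).$$

So $\bar x\in\operatorname{Eff}(C)$, and (4) completes the argument.

2° Let $C$ be an admissible qri-dilating cone and $\bar x\in\operatorname{Eff}(C)$. The convex cone $G:=T(\bar x)+C$ is cofinite, hence relatively solid.

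Fix $k\in K\setminus\ell(K)$. If $-k\in G$, there are $\lambda\ge0$, $x\in\Omega$, $k'\in K$ and $c\in C$ with

$$\lambda(f(\bar x)-f(x))=k+k'+c.$$

By (F2) and (F3), the right-hand side belongs to $C\setminus\ell(C)$. This forces $\lambda>0$ and contradicts $\bar x\in\operatorname{Eff}(C)$. Hence $G$ is not a subspace, that is, $0\notin\operatorname{icor}G$.

Proposition 2.1 provides a linear functional $x^*$ that is nonnegative and not identically zero on $G$. It is continuous, by Lemma 2.2 (2°) in setting (B). Since $x^*\ge0$ on $T(\bar x)$, the point $\bar x$ minimizes $x^*\circ f$.

If $C$ is qi-dilating, (F1) gives $x^*\in K^\&$. This proves $\operatorname{PEff}_{\rm qi}\subseteq\operatorname{Pos}$. It also covers the case where $K-K$ is dense, because then $\operatorname{qri}C=\operatorname{qi}C$.

Assume (8) instead, and suppose that $x^*$ vanishes at a point of $K\setminus\ell(K)$. By (F1), it vanishes on $C$, and hence on $K$. By (8), it attains its minimum over $U$ at a point of $\operatorname{icor}U$. It is therefore constant on $U$ and vanishes on $T(\bar x)$. Thus it vanishes on $G$, a contradiction. Again $x^*\in K^\&$.

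Finally, [11, Th. 5.4] states that, for convex $U$, every $\bar x\in\operatorname{PEff}_c$ minimizes $x'\circ f$ for some linear $x'$ that is positive on $K\setminus\ell(K)$. Such a functional is nonnegative on $T(\bar x)$, hence continuous as above. So $\operatorname{PEff}_c\subseteq\operatorname{Pos}$. The reverse inclusions were noted in Sect. 2.3. □

*Remark 5.1* Theorem 5.5 of [11] assumes that $K$ is relatively solid and that $f(\bar x)+\operatorname{icor}K\subseteq\operatorname{icor}U$. These assumptions imply (8). That scalarization theorem therefore extends from $\operatorname{PEff}$ to $\operatorname{PEff}_{\rm qri}$ when $\operatorname{aff}U$ has finite codimension. In infinite codimension, $\operatorname{PEff}_{\rm qri}=\operatorname{Pos}$ holds only if every efficient solution already belongs to $\operatorname{Pos}$.

*Remark 5.2* Daniilidis, De Bernardi and Miglierina [5] constructed a weakly compact convex set in $\ell^2$, with nonempty interior, for which $\operatorname{Pos}$ is not norm dense in the efficient set with respect to $\ell^2_+$. By Theorem 5.1 (2°), passing to closed qri-dilating cones does not repair this failure.

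Without (8) or the density of $K-K$, the set $\operatorname{PEff}_{\rm qri}$ can lie strictly between $\operatorname{Pos}$ and $\operatorname{Eff}(K)$. This already happens in the finite-dimensional Example 5.3 of [11]. The next result shows that any solution beyond those given by the intrinsic core arises from case 1° of Theorem 5.1 in a subspace.

**Theorem 5.2** *Assume* (A) *or* (B), *together with* (H), *and let $\bar x\in\operatorname{Eff}(K)$. The following are equivalent:*

1° $\bar x\in\operatorname{PEff}_{\rm qri}$.

2° *$\bar x\in\operatorname{PEff}_{\rm icor}$, or there is a closed subspace $M\supseteq K$ such that $T(\bar x)\cap M$ is not cofinite in $M$.*

*Moreover, $\operatorname{PEff}_{\rm fri}=\operatorname{PEff}_{\rm qri}$ in setting* (B).

*Proof* For a closed subspace $M\supseteq K$, let $(\mathrm P_M)$ be the problem with image space $M$, objective $f-f(\bar x)$ and feasible set $\{x\in\Omega\mid f(x)-f(\bar x)\in M\}$. It belongs to the same setting as (P). Since $K\subseteq M$, it satisfies (H) with the set $(A-f(\bar x))\cap M$, and its cone at $\bar x$ is $T(\bar x)\cap M$.

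For a convex cone $C\subseteq M$, efficiency of $\bar x$ with respect to $C$ means the same in (P) and in $(\mathrm P_M)$. The sets $\operatorname{icor}C$, $\operatorname{fri}C$ and $\operatorname{qri}C$ are also the same in $M$ and in $E$.

Assume 2°. The first alternative is covered by (4). In the second, apply Lemma 2.1 and Theorem 5.1 (1°) to $(\mathrm P_M)$. In both cases $\bar x\in\operatorname{PEff}_{\rm qri}$, and in (B) also $\bar x\in\operatorname{PEff}_{\rm fri}$.

Conversely, let $\bar x\in\operatorname{Eff}(C)$ for an admissible qri-dilating cone $C$. Then $C$ is qi-dilating in $M:=\operatorname{cl}(C-C)\supseteq K$. If $T(\bar x)\cap M$ is not cofinite in $M$, then 2° holds. Otherwise, Theorem 5.1 (2°) gives a strictly positive $x^*\in M^*$ for which $\bar x$ solves the scalarization of $(\mathrm P_M)$. The cone $\{y\in M\mid x^*(y)\ge0\}$ is admissible and icor-dilating, and $\bar x$ is efficient for it. Hence $\bar x\in\operatorname{PEff}_{\rm icor}$.

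The last assertion follows from these two implications and (4). □

Finite codimension cannot be omitted from Theorem 5.1 (2°), even under the qualification condition of [11].

*Example 5.1* Let $E=\ell^2$, in either setting, and $K=\mathbb R_+e_1+\mathbb R_+e_2$. Let $\Omega$ be the closed unit disc in $\operatorname{span}\{e_1,e_2\}$, and let $f$ be the identity. Then $K$ is relatively solid and $f[\Omega]+\operatorname{icor}K=\operatorname{icor}U$. The efficient set is the closed quarter circle from $-e_1$ to $-e_2$. Its endpoints do not belong to $\operatorname{PEff}=\operatorname{Pos}$. By Theorem 5.1 (1°), both belong to $\operatorname{PEff}_{\rm qi}$, although their trade-offs are unbounded.

The new solutions need not have any nonzero multiplier in $K^+$.

*Example 5.2* In setting (B), let $E=\ell^2$ and $K=\ell^2_+$. Let $f$ be the identity on the compact convex set

$$\Omega:=\Big\{\sum_{n\ge1}a_n(e_{n+1}-e_n)\ \Big|\ 0\le a_n\le1/n\Big\}.$$

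If such a sum belongs to $-K$, then $(a_n)$ is nondecreasing, and so it is zero. Thus $0$ is efficient. Since $K$ is not cofinite, Theorem 4.1 (2°) gives $0\in\operatorname{PEff}_{\rm fri}\cap\operatorname{PEff}_{\rm qi}$.

If $x^*\in K^+=\ell^2_+$ attains its minimum over $\Omega$ at $0$, then $x^*(e_{n+1})\ge x^*(e_n)\ge0$ for all $n$. Hence $x^*=0$.

## 6 Conclusions

Passing from the core to the intrinsic core, as in [11], enlarges the set of properly efficient solutions while still controlling trade-offs within the span of the ordering cone. In settings (A) and (B), passing to the quasi-relative interior changes nothing when that cone is cofinite. For every other cone, it admits all efficient solutions of problems with finite-dimensional image, and in (B) of problems with σ-compact image. In (B), this happens with closed dilating cones and already for the face relative interior. Under (H), Theorems 5.1 and 5.2 determine the resulting solution sets.

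Two questions remain. For cones that are not cofinite, we have not described $\operatorname{PEff}_{\rm qri}$ for arbitrary nonconvex images. In view of Example 3.2, it would also be interesting to identify the nonseparable Banach spaces in which Theorem 3.2 holds for all closed cones with $K^\&\neq\emptyset$.
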